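# Hybrid Optimization in Every Geometry: The Gains from Gradients and Function Values Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid optimization, some agents compute gradients while others can only evaluate the objective. The usual accounting adds the two resources, with $d$ function values worth one gradient. We show that their gains can be made to multiply. For Lipschitz convex optimization over any convex body in $\mathbb R^d$ and in any norm, $\tilde O(sK)$ gradients and $\tilde O(dK)$ function values give error $\tilde O(\rho(s)/\sqrt K)$ for every $s\le d$. Here $\rho(s)$ is the online learning rate that governs $s$ steps of mirror descent. For the $\ell_p$ classes with $2\le p\le\infty$ we prove matching lower bounds, which determine the minimax error for every pair of budgets up to logarithms. Even with noiseless oracles, two budgets that each reach error $\varepsilon$ alone can reach $\varepsilon^{2-2/p}$ together. For smooth objectives, a gossip protocol makes $n_1$ first-order and $n_0\in[n_1,dn_1]$ zeroth-order agents act like $n_1^{2/p}n_0^{1-2/p}$ first-order agents.

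## 1 Introduction

A gradient requires more memory, and more access to a model, than a function value. A network may therefore contain a few agents that can differentiate the objective and many that can only evaluate it. Ansaripour, Talaei, Nadiradze and Alistarh (2022) introduced *hybrid decentralized optimization* (HDO) to find out whether the second group is useful to the first. They proved that a gossip protocol tolerates zeroth-order agents, and they observed in experiments that a mixed population beats both of its parts.

Their analysis charges a zeroth-order estimator $d$ times the variance of a gradient. Under this accounting, $N_1$ gradients and $N_0$ values are at best worth $N_1+N_0/d$ gradients, so a mixed population gains at most a constant factor over its stronger part. This leaves the following question.

> *Can gradients and function values together achieve a rate that neither achieves alone?*

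We show that they can, by a polynomial factor, even when both oracles are exact. Let $\rho(s)$ be the optimal average regret of $s$ rounds of online linear optimization in the geometry of the problem. For every convex domain and every norm, if $N_0\ge d$ and $N_0/d\le N_1\le N_0$, our algorithm has error

$$
\rho\Big(\frac{dN_1}{N_0}\Big)\cdot\sqrt{\frac d{N_0}} \tag{1}
$$

up to logarithmic factors. This is a first-order rate multiplied by a zeroth-order rate.

In the $\ell_p$ geometry of Nemirovski and Yudin (1983), with $p\ge2$, it becomes

$$
N_1^{-1/p}\,(N_0/d)^{-(1/2-1/p)},
$$

and we prove that this is optimal. At $p=2$ the additive accounting is exact. For every $2<p<\infty$ it fails. For instance, at $p=4$ the error depends on the budgets only through their *product* $N_0N_1$.

The mechanism is easiest to see in $\ell_p$, where a gradient consists of a few large coordinates and many small ones. The large coordinates force mirror descent to take many steps, but a few function values locate them. The small coordinates are expensive to learn from values, but their Euclidean norm is small, so they need to be sampled only rarely. We assign the first part to the zeroth-order agents. A first-order agent reports only what they would have missed.

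A general norm has no preferred coordinates. Our main technical step shows that the same division of labor exists anyway. With $\tilde O(j)$ linear measurements, any gradient can be decoded up to a residual that exponential weights sees as sub-Gaussian noise of variance $\tilde O(\rho^2/j)$, over the whole range of step sizes we need.

**Related Work.** Li et al. (2024) weight first- and zeroth-order estimators optimally and obtain Euclidean rates of the additive form above. Chen and Ma (2025) use zeroth-order estimates for variance reduction. Joint budgets have also been studied for gradients and Hessians (Wu et al. 2026).

For function values alone, the Euclidean upper bound $\sqrt{d/N_0}$ is due to Duchi et al. (2015) and Shamir (2017). Lower bounds for exact values were proved by Kerger (2026) for deterministic algorithms and by Zhang et al. (2026) for randomized ones. Dorn et al. (2026) treat arbitrary norms, with a gap between their upper and lower bounds. Our lower bound uses a block version of the hard family of Zhang et al., and their idea of bounding a posterior mean. Up to logarithms, its case $p=2$, $N_1=0$ is their result.

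The algorithm draws on several known ideas:

- Sparse recovery of gradients from values appears in Wang et al. (2018), under a sparsity assumption.
- Mayekar and Tyagi (2020) separate large from small coordinates in order to compress gradients.
- Randomized telescoping comes from multilevel Monte Carlo (Rhee and Glynn 2015; Asi et al. 2021).
- Our mirror map combines the entropic barrier (Bubeck and Eldan 2015) with a martingale renorming in the style of Pisier (1975). We use the Prékopa–Leindler inequality as in Bobkov and Ledoux (2000).

We also need covering estimates of the type studied by Mendelson, Milman and Paouris (2019). Related bounds for centroid bodies and their polars appear in the preprint arXiv:2612.43060. We prove the version we need from published results and claim no novelty for it.

## 2 Preliminaries

### 2.1 The System Model

We use the population model adopted by Ansaripour et al. There are $n_0$ zeroth-order and $n_1$ first-order agents, and $n=n_0+n_1$. At each step a uniformly random pair interacts. Each of the two agents may make one oracle query, and they then exchange messages. *Parallel time* is the number of interactions divided by $n$. We assume that agents know $n_0$, $n_1$ and the current step number.

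Each of the two groups collectively holds the whole data distribution $\mathcal D$. That is, the average of the local distributions within either group equals $\mathcal D$. Individual agents may differ arbitrarily.

We first study the underlying *query model*. An adaptive randomized algorithm draws samples $\xi\sim\mathcal D$ and may query the same sample repeatedly. A *value query* returns $F(x,\xi)$. A *gradient query* returns this value and a subgradient. The algorithm makes at most $N_0$ value queries and $N_1$ gradient queries, and computation is free. The oracles are *exact* if $F$ does not depend on $\xi$.

### 2.2 Optimization Setup

We minimize $f(x)=\mathbb E F(x,\xi)$ over a convex body $\mathcal X\subset\mathbb R^d$. The *error* of an output $\hat x\in\mathcal X$ is $\mathbb Ef(\hat x)-\min_{\mathcal X}f$. Let $\|\cdot\|$ be any norm, $\|\cdot\|_*$ its dual, and $\mathcal G$ the dual unit ball.

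**Assumption 1.** Each $F(\cdot,\xi)$ is convex and 1-Lipschitz on $(\mathbb R^d,\|\cdot\|)$, and $\mathcal X$ has diameter 2.

The constants are only a normalization. The body $\mathcal X$ need not be symmetric or related to the norm.

**Definition 1.** Write $h_Z(v)=\sup_{z\in Z}\langle v,z\rangle$. For an integer $s\ge1$, let

$$
\rho(s)=\frac1s\,\sup\ \mathbb E\,h_{\mathcal X}\Big(\sum_{t=1}^s\epsilon_tg_t\Big).
$$

Here the $\epsilon_t$ are independent uniform signs, and the supremum is over $g_t\in\mathcal G$ depending on $\epsilon_1,\dots,\epsilon_{t-1}$.

Within a factor of two, $\rho(s)$ is the minimax average regret of online linear optimization (Rakhlin, Sridharan and Tewari 2010). It governs the rate of mirror descent (Srebro, Sridharan and Tewari 2011). Khintchine's inequality and subadditivity give $(2s)^{-1/2}\le\rho(s)\le1$.

In the *$\ell_p$ class*, the norm is $\|\cdot\|_p$ and $\mathcal X$ is its unit ball. Let $p\ge2$ and $1/p+1/q=1$. Applying $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$ in each coordinate gives $\mathbb E\|\sum_t\epsilon_tg_t\|_q^q\le s$. Hence

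$$
\rho(s)\le s^{-1/p}. \tag{2}
$$

Throughout, $|\cdot|$ is the Euclidean norm and $c,C$ are absolute constants. Tildes hide fixed powers of the logarithm of the dimension and the budgets.

### 2.3 Zeroth-order Optimization

A *probe* of a vector $g$ is a pair $(u,y)$ with

$$
u\sim N(0,\Sigma),\qquad y=\langle u,g\rangle+\delta w,\qquad w\sim N(0,1),
$$

where $u$ and $w$ are independent. The agent chooses $\Sigma$ and $\delta>0$, and adds the noise itself. This noise makes a finite difference almost indistinguishable from a directional derivative.

**Lemma 1.** *Fix $\tau\in(0,1)$, $\delta>0$ and $m\ge1$. For $x\in\mathcal X$, let $X=(1-\tau)x+\tau U$ with $U$ uniform on $\mathcal X$, and let $g=\nabla F(X,\xi)$. Use finite differences with step $\nu\to0$.*

*(a) From $m+1$ values one obtains $m$ pairs that can be coupled to equal $m$ independent probes of $g$, with probability tending to 1.*

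*(b) From $d+1$ values one obtains $g'$ with $\mathbb E\|g'-g\|_*\to0$.*

*Both limits are uniform over $F$, $x$, and $\Sigma$ in a bounded set.*

## 3 The Multilevel HDO Algorithm

**Algorithm Description.** Fix integers $1\le s\le d$ and $K\ge1$. Set

$$
\rho=\rho(s),\quad k=d/s,\quad J=\lfloor\log_2k\rfloor,\quad \lambda=\log(4dK),\quad \tau=e^{-\lambda},\quad \sigma=C\lambda^3\rho .
$$

The state is a vector $\theta$. It defines a probability measure $P_\theta$ on $\mathcal X$ with density proportional to $e^{\langle\theta,x\rangle-V(x)}$, where $V$ is the convex function of Lemma 2 below. The current model $x(\theta)$ is the mean of $P_\theta$, and probe directions have the covariance $\Sigma_\theta$ of $P_\theta$.

For a gradient $g$ we use approximations $q_0,\dots,q_{J+1}\in\mathcal G$. The first is $q_0=0$ and the last is $q_{J+1}=g$. For $1\le\ell\le J$, the vector $q_\ell$ is the output of the decoder of Lemma 3 with $j=2^\ell$. The *level-$\ell$ correction* is

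$$
\Delta_\ell=q_{\ell+1}-q_\ell,\qquad 0\le\ell\le J .
$$

For $\ell<J$, a zeroth-order agent computes $\Delta_\ell$ from $O(\lambda2^\ell)$ values. A first-order agent computes $\Delta_J$ from one gradient, by simulating the probes.

> **Algorithm 1.** Start from $\theta=0$, with $\eta=1/(4\sigma\sqrt K)$ and $T=dK$. For $t=1,\dots,T$:
>
> 1. Set $x_t=x(\theta)$.
> 2. Choose level $\ell\in\{0,\dots,J\}$ with probability $2^{-\ell-1}$. With the remaining probability, skip steps 3 and 4.
> 3. Draw $\xi$ and $U$. An agent of the appropriate type computes $\Delta_\ell$ for $g=\nabla F((1-\tau)x_t+\tau U,\xi)$.
> 4. Update $\theta\leftarrow\theta-\eta\,2^{\ell+1}\Delta_\ell$.
>
> Output the average of $x_1,\dots,x_T$.

Neither group supplies an unbiased estimate of the gradient. Their biases cancel because the corrections telescope.

## 4 The Convergence of the Multilevel HDO Algorithm

Our main result holds in every geometry, for exact or stochastic oracles.

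**Theorem 1.** *Under Assumption 1, for all integers $1\le s\le d$ and $K\ge1$, Algorithm 1 can be run with at most $C\lambda sK$ gradient queries and $C\lambda^3dK$ value queries, and its error is at most*

$$
C\lambda^4\,\frac{\rho(s)}{\sqrt K}.
$$

Taking $K\approx N_0/d$ and $s\approx N_1/K$ gives (1). The next theorem shows that this is tight for $\ell_p$. As $p$ varies, $s^{-1/p}$ takes every value in $[s^{-1/2},1]$, so no polynomially better bound in terms of $\rho(s)$ is possible.

**Theorem 2.** *Let $2\le p\le\infty$ and $N_0,N_1\ge0$. Put*

$$
M=1+N_1+\frac{N_0}d,\qquad K=1+\frac{N_0+N_1}d,\qquad \lambda=\log\big(4d(1+N_0+N_1)\big).
$$

*The minimax error over the $\ell_p$ class is*

$$
\tilde\Theta\Big(M^{-1/p}\,K^{-(1/2-1/p)}\Big).
$$

*The lower bound holds even for linear $F(\cdot,\xi)$. If $M\le cd/\lambda^2$, it also holds for exact oracles.*

Some restriction on $M$ is necessary for exact oracles, because cutting-plane methods converge geometrically beyond $d$ gradients.

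For smooth objectives, the agents can work simultaneously.

**Theorem 3.** *Suppose, in addition to Assumption 1, that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Let $1\le n_1\le n_0\le dn_1$. There is a population protocol in which, after parallel time $t$, each agent's output has error*

$$
\tilde O\left(\rho\Big(\Big\lceil\frac{dn_1}{n_0}\Big\rceil\Big)\sqrt{\frac d{n_0t}}\;+\;\frac{(1+L)\,d\,n_0}{n_1t}\right).
$$

**Speedup.** In the $\ell_p$ class, the leading term of Theorem 3 is at most

$$
\frac{d^{1/2-1/p}}{\sqrt{n_{\rm eff}\,t}},\qquad n_{\rm eff}=n_1^{2/p}\,n_0^{1-2/p}.
$$

The two groups make $\Theta(n_1t)$ and $\Theta(n_0t)$ queries, so for large $t$ this matches Theorem 2. By the same theorem, the first-order agents alone have effective size $n_1$, and the zeroth-order agents alone have effective size $n_0d^{-2/p}$. For $p=4$ and $n_0=\sqrt d\,n_1$, each group alone has effective size $n_1$. Together they have effective size $d^{1/4}n_1$.

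**Impact of Zeroth-Order Nodes.** For $1\le N_0/d\le N_1\le cd/\lambda^2$, Theorem 2 gives the following minimax errors with exact oracles, up to logarithms.

| Geometry | Gradients only | Values only | Both |
|---|---|---|---|
| $\ell_2$ | $N_1^{-1/2}$ | $(d/N_0)^{1/2}$ | $N_1^{-1/2}$ |
| $\ell_4$ | $N_1^{-1/4}$ | $(d/N_0)^{1/2}$ | $\big(d/(N_0N_1)\big)^{1/4}$ |
| $\ell_\infty$ | $1$ | $(d/N_0)^{1/2}$ | $(d/N_0)^{1/2}$ |

For $2<p<\infty$ and large $d$, take $N_1=\varepsilon^{-p}$ and $N_0=d/\varepsilon^2$. Each budget alone gives error $\tilde\Theta(\varepsilon)$. Together they give $\tilde\Theta(\varepsilon^{2-2/p})$.

### 4.1 Analysis

**Proof Overview.** We first turn the definition of $\rho$ into a concentration property of $P_\theta$. We then show that decoding strengthens this property, and we sum over the levels. A separate argument gives the lower bound. Full proofs are in the Appendix.

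**Notation and Preliminaries.** Define

$$
A(\theta)=\log\int_{\mathcal X}e^{\langle\theta,x\rangle-V(x)}dx,\qquad
\Lambda_\theta(v)=A(\theta+v)-A(\theta)-\langle v,x(\theta)\rangle .
$$

Thus $\Lambda_\theta$ is the centered log-Laplace transform of $P_\theta$. It is convex and nonnegative, and it vanishes at 0. It is 2-Lipschitz in $\|\cdot\|_*$, since its gradient is $x(\theta+v)-x(\theta)$. In the regret bound, $\Lambda_\theta(v)$ is the price of moving from $\theta$ to $\theta+v$.

**Step 1: Concentration.**

**Lemma 2.** *There is a convex $V:\mathcal X\to[-d,0]$ such that, for all $\theta$, all $g\in\mathcal G$ and all $0\le j\le k$,*

$$
\Lambda_\theta(jg/\rho)\le2j .
$$

This price is linear in the step size. Taking more and smaller steps does not reduce it, so Lemma 2 alone gives only error $\tilde O(\rho)$.

**Step 2: Decoding.** Once a decoded approximation is subtracted, the price becomes quadratic.

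**Lemma 3.** *Let $\lambda\ge\log(4d)$, let $\sigma=C\lambda^3\rho$ with $C$ large enough, and let $j\le k$ be a power of two. For each $\theta$ there is a decoder that maps $O(\lambda j)$ probes of any $g\in\mathcal G$ to a vector $q\in\mathcal G$. With probability at least $1-e^{-\lambda}$,*

$$
\Lambda_\theta\big(\alpha(g-q)\big)\le\frac{\alpha^2\sigma^2}{j}\qquad\text{for all }|\alpha|\le\frac j\sigma. \tag{3}
$$

*For $j=1$, (3) always holds with $q=0$.*

**Step 3: Summing the levels.** Level $\ell$ is used with probability about $2^{-\ell}$ and receives weight about $2^\ell$. The range of $\alpha$ in (3) grows just fast enough to allow that weight. Every level then contributes $O(\eta^2\sigma^2)$ to the expected price, and every zeroth-order level costs $O(\lambda)$ values per step on average. The error is $\tilde O(d/(\eta T)+\eta\sigma^2)$, while only about $T/k=sK$ steps use a gradient.

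**Step 4: The lower bound.** We split the coordinates into blocks of size about $N_0/N_1$ and hide $\tilde\Theta(K)$ Gaussian vectors in each block. A gradient query reveals one vector. A value query reveals essentially one linear measurement of one vector. At this block size, the two budgets together reveal only a small fraction of the instance.

## 5 Discussion, Limitations, and Future Work

Whether zeroth-order agents change the rate of a population depends on the geometry. In the Euclidean Lipschitz class they substitute for first-order agents at a rate of $d$ to one. In $\ell_p$ with $2<p<\infty$ the two types complement each other, and the upper bound behind this holds for every domain and norm.

Our results count queries and parallel time. The decoders search exponentially large nets, the logarithmic factors are not optimized, and we report no experiments. Value queries must be exact for a given sample, and samples must be reusable. Theorem 3 also uses a shared step counter, which the original HDO protocol does not need.

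Theorem 1 is optimal as a function of $\rho$, but it need not be optimal in each individual geometry. For example, with exact gradients and a domain that does not match the norm, one can beat mirror descent (Bullins et al. 2026). We leave open efficient decoding for general norms, and the joint rate for smooth objectives with exact oracles.

## References

- Angluin, Aspnes, Eisenstat (2008). Fast computation by population protocols with a leader. *Distributed Computing*.
- Ansaripour, Talaei, Nadiradze, Alistarh (2022). Hybrid decentralized optimization: Leveraging both first- and zeroth-order optimizers for faster convergence. arXiv:2210.07703.
- Asi, Carmon, Jambulapati, Jin, Sidford (2021). Stochastic bias-reduced gradient methods. *NeurIPS*.
- Bizeul, Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Bobkov, Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*.
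- Bubeck, Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Bullins, Guzmán, Martínez-Rubio, Molina (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
- Chen, Ma (2025). VAMO: Efficient zeroth-order variance reduction for SGD with faster convergence. arXiv:2505.13954.
- Dorn et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Duchi, Jordan, Wainwright, Wibisono (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*.
- Eldan, Lehec (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes*.
- Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
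- Klartag, Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*.
- Li, Zhang, Zhong, Deng, Razaviyayn, Mirrokni (2024). Addax: Utilizing zeroth-order gradients to improve memory efficiency and performance of SGD for fine-tuning language models. arXiv:2410.06441.
- Mayekar, Tyagi (2020). Limits on gradient compression for stochastic optimization. arXiv:2001.09032.
- Mendelson, Milman, Paouris (2019). Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Math.*
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Pisier (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.*
- *A quantitative reverse Hargé inequality and applications in convex geometry*. arXiv:2612.43060.
- Rakhlin, Sridharan, Tewari (2010). Online learning: random averages, combinatorial parameters, and learnability. *NeurIPS*.
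- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*.
- Srebro, Sridharan, Tewari (2011). On the universality of online mirror descent. *NeurIPS*.
- Wang, Du, Balakrishnan, Singh (2018). Stochastic zeroth-order optimization in high dimensions. *AISTATS*.
- Wu et al. (2026). Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.
- Zhang, Zhang, Qi, Lin (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

# Appendix

## A Useful Inequalities

Write $\gamma$ for a standard Gaussian vector and $\operatorname{Ent}$ for differential entropy. A random vector is *isotropic* if it has mean zero and identity covariance.

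**(F1) Gaussian comparison** (Bizeul and Klartag 2025, Corollary 1.6; the upper bound goes back to Eldan and Lehec 2014). For isotropic log-concave $X$ in $\mathbb R^d$ and any seminorm $\psi$,

$$
a^{-1}\,\mathbb E\psi(\gamma)\le\mathbb E\psi(X)\le a\,\mathbb E\psi(\gamma),\qquad a=C\log(2d).
$$

**(F2) Slicing** (Klartag and Lehec 2025). A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is at most $C^m(\det\Sigma)^{-1/2}$. Its entropy is therefore at least $\frac12\log\det\Sigma-Cm$.

**(F3)** If $Y$ is centered and $\log\mathbb Ee^{\pm Y}\le1$, then $\log\mathbb Ee^{\alpha Y}\le6\alpha^2$ for $|\alpha|\le1$. This follows from $e^{\alpha y}\le1+\alpha y+\alpha^2e^{|y|}$.

**(F4)** If $Y$ is real, centered and log-concave with $\operatorname{Var}Y\le c$, then $\log\mathbb Ee^Y\le C\operatorname{Var}Y$. This follows from the exponential tails of log-concave variables and (F3).

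**(F5) Donsker–Varadhan.** For probability measures $P,Q$, we have $\log\mathbb E_Pe^{\phi}\ge\mathbb E_Q\phi-\mathrm{KL}(Q\|P)$.

We also use the Prékopa–Leindler, Sudakov and Bernstein inequalities, and standard Gaussian tail bounds.

## B Zeroth-order Gradient Properties

### B.1 Proof of Lemma 1

Since $X$ has a density, $F=F(\cdot,\xi)$ is almost surely differentiable at $X$ and at $X+\nu u$. By convexity,

$$
0\le e:=\frac{F(X+\nu u)-F(X)}\nu-\langle g,u\rangle\le\langle\nabla F(X+\nu u)-\nabla F(X),u\rangle .
$$

For fixed $u$, this gives $\mathbb Ee\le2\|u\|\,\mathrm{TV}(U,\,U+\nu u/\tau)$. The bound does not involve $F$ or $x$, and it tends to zero. Coordinate directions give (b).

For $u=\Sigma^{1/2}\gamma$, dominated convergence gives $\mathbb Ee\to0$ uniformly over bounded $\Sigma$. Shifting $N(0,\delta^2)$ by $e$ changes it by at most $|e|/\delta$ in total variation. A maximal coupling gives (a). ∎

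### B.2 Covering estimates

Fix $\theta$. For the rest of Appendix B, apply the change of variables $x\mapsto\Sigma_\theta^{-1/2}(x-x(\theta))$ and $g\mapsto\Sigma_\theta^{1/2}g$. Then $P=P_\theta$ is isotropic, probe directions are standard Gaussian, and the values of $\Lambda=\Lambda_\theta$ are unchanged.

Let $\Lambda^*$ be the convex conjugate of $\Lambda$, and put $Z_i=\{z:\Lambda^*(z)\le i\}$. Since $\Lambda^*$ is convex, nonnegative and zero at the origin,

$$
(l/i)Z_i\subset Z_l\ \text{ for }l\le i,\qquad\text{and}\qquad h_{Z_i}(v)\le i\ \Longrightarrow\ \Lambda(v)\le i. \tag{4}
$$

For the implication, use $\Lambda(v)=\sup_z[\langle v,z\rangle-\Lambda^*(z)]$. Points of $Z_i$ contribute at most $i$. If $i<\Lambda^*(z)<\infty$, then $iz/\Lambda^*(z)\in Z_i$, so $z$ contributes at most 0.

**Lemma 4.** *(a) For $1\le j\le k$, the set $\mathcal G$ has a Euclidean net of radius $Ca\rho/\sqrt j$ and size at most $e^j$.*

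*(b) For $i\ge1$, the set $Z_i$ has a Euclidean net of radius $Ca\sqrt i$ and size at most $e^{7i}$.*

*Proof.* In both parts we show that any larger set contains two points within the stated radius. A maximal separated set is then the required net.

(a) Take $R=\lfloor e^j\rfloor+1$ points $g_l\in\mathcal G$, and let $X\sim P$. By Lemma 2,

$$
\mathbb E\max_l|\langle g_l,X\rangle|\le\frac\rho j\log\big(2Re^{2j}\big)\le5\rho .
$$

By (F1), the corresponding Gaussian maximum is at most $5a\rho$. Sudakov's inequality gives two points within distance $Ca\rho/\sqrt j$.

(b) Let $\psi$ be a seminorm with $\mathbb E\psi(\gamma)\le1$. We claim that, for some $b\le Ca$ and every $z\in Z_i$,

$$
P\{x:\psi(x-z)\le7b\}\ge e^{-7i}. \tag{5}
$$

Because $P$ has a density on a convex body, $z$ is the mean of an exponential tilt $Q$ of $P$, and $\mathrm{KL}(Q\|P)=\Lambda^*(z)\le i$. The measure $Q$ is log-concave. Let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of its covariance that exceed a large absolute constant $\kappa\ge2$. Let $E$ be the span of their eigenvectors, and $\Pi$ the orthogonal projection onto $E$.

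*Bounding the large eigenvalues.* Write $P_E,Q_E$ for the marginals on $E$, and $e^{-W}$ for the density of $P_E$. Choose $x_0$ with $W(x_0)\le\operatorname{Ent}(P_E)\le\frac m2\log(2\pi e)$. By convexity, $e^{-W(x)/2}\le e^{W(x_0)/2}e^{-W((x+x_0)/2)}$, so

$$
\int e^{-W/2}\le2^me^{W(x_0)/2}.
$$

Gibbs' inequality gives $\operatorname{Ent}(Q_E)\le\frac12\mathbb E_{Q_E}W+\log\int e^{-W/2}$. Also $\mathbb E_{Q_E}W=\operatorname{Ent}(Q_E)+\mathrm{KL}(Q_E\|P_E)$. Together these yield $\operatorname{Ent}(Q_E)\le i+3m$.

By (F2), $\frac12\sum_l\log\kappa_l\le i+Cm$. For $\kappa$ large enough, $Cm\le\frac14\sum_l\log\kappa_l$. Hence $\sum_l\log\kappa_l\le4i$.

*Conditioning on those directions.* Let $X\sim Q$ and $Y=\Pi(X+\gamma)$, with $\gamma$ independent of $X$. The mutual information satisfies $I(X;Y)\le\frac12\sum_l\log(1+\kappa_l)\le4i$. So the conditional law $Q_Y$ of $X$ given $Y$ has

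$$
\mathbb E\,\mathrm{KL}(Q_Y\|P)=\mathrm{KL}(Q\|P)+I(X;Y)\le5i .
$$

Put $z_Y=Y+(I-\Pi)z$. Then $\mathbb Ez_Y=z$ and $X-z_Y=(I-\Pi)(X-z)-\Pi\gamma$. The first term is a linear image of an isotropic log-concave vector, and its covariance is at most $\kappa I$. By (F1),

$$
\mathbb E\psi(X-z_Y)\le a\sqrt\kappa+1=:b .
$$

*Recentering.* The function $\phi(y)=\log\int e^{-i\psi(x-y)/b}\,dP(x)$ is concave, by Prékopa's theorem. Jensen's inequality and (F5), applied with $Q_Y$, give

$$
\phi(z)\ge\mathbb E\phi(z_Y)\ge-i-5i .
$$

Thus $e^{-6i}\le P\{\psi(x-z)\le7b\}+e^{-7i}$, which proves (5).

Now take $\lfloor e^{7i}\rfloor+1$ distinct points of $Z_i$. Let $\psi(x)=(6\sqrt i)^{-1}\max_v\langle v,x\rangle$, where $v$ ranges over their normalized ordered differences. There are at most $e^{16i}$ such vectors, so $\mathbb E\psi(\gamma)\le1$. By (5), two of the $\psi$-balls of radius $7b$ about these points intersect. Their centers are within Euclidean distance $84b\sqrt i$. ∎

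### B.3 Proof of Lemma 3

For $j=1$, Lemma 2 gives $\Lambda(\pm g/(2\rho))\le1$. Then (F3) gives (3) with $q=0$.

For general $j$, let $\mathcal N\subset\mathcal G$ be the net of Lemma 4(a), with radius $\delta=C\lambda\rho/\sqrt j$. For $l=1,2,4,\dots,j$, let $D_l\subset Z_l$ be the net of Lemma 4(b), with radius $\beta\sqrt l$, where $\beta=C\lambda$. Put $D_{1/2}=\{0\}$. Let $S_l$ be the set of unit vectors obtained by normalizing the nonzero elements of $D_l-2D_{l/2}$. Then $|S_l|\le e^{11l}$.

We choose nets greedily from countable dense sets and break ties lexicographically, so all choices are measurable. The decoder takes $2m$ probes $(u_t,y_t)$ with noise level $\delta$, where $m=\lceil C'\lambda j\rceil$ and $C'$ is a large absolute constant.

*First stage.* Let $\bar g\in\mathcal N$ minimize $\sum_{t\le m}(y_t-\langle u_t,\bar g\rangle)^2$. For each fixed $g'\in\mathcal N$, this sum is distributed as $(|g-g'|^2+\delta^2)\chi^2_m$. With probability at least $1-2e^{j-m/32}$, all these $\chi^2_m$ variables lie in $[m/2,3m/2]$. Comparing with the nearest net point then gives

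$$
|g-\bar g|^2+\delta^2\le6\delta^2 .
$$

*Second stage.* Put

$$
\tilde g=\bar g+\frac1m\sum_{t=m+1}^{2m}(y_t-\langle u_t,\bar g\rangle)\,u_t .
$$

Condition on a successful first stage. For a unit vector $v$, the quantity $\langle v,\tilde g-g\rangle$ is an average of $m$ independent centered variables with sub-exponential norm $O(\delta)$. By Bernstein's inequality, its absolute value exceeds $\delta\sqrt{l/j}$ with probability at most $2e^{-cml/j}$.

Take a union bound over all the sets $S_l$. With total probability at least $1-e^{-\lambda}$, the vector $q=g$ satisfies

$$
q\in\mathcal G,\qquad |q-\bar g|\le3\delta,\qquad |\langle v,q-\tilde g\rangle|\le\delta\sqrt{l/j}\quad\text{for all }l\text{ and }v\in S_l .
$$

The decoder outputs a solution of these constraints, or 0 if there is none. On the good event, $r=g-q$ satisfies

$$
|r|\le6\delta,\qquad|\langle v,r\rangle|\le2\delta\sqrt{l/j}\quad(v\in S_l). \tag{6}
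$$

*Chaining.* Let $i\le j$ be a power of two and let $z\in Z_i$. For $l=1,2,4,\dots,i$, use (4) to choose $p_l\in D_l$ within $\beta\sqrt l$ of $(l/i)z$. Set $z_l=(i/l)p_l$ and $z_{1/2}=0$.

Then $|z-z_l|\le\beta i/\sqrt l$ for $l\ge1$. Each nonzero difference $z_l-z_{l/2}$ is a multiple of a vector in $S_l$, and its length is at most $C\beta i/\sqrt l$. For $l=1$ this uses $|p_1|\le2e^7\beta$, which holds because the segment $[0,p_1]\subset Z_1$ is covered by at most $e^7$ balls of radius $\beta$.

By (6),

$$
|\langle z,r\rangle|\le6\delta\beta\sqrt i+\sum_l\frac{C\beta i}{\sqrt l}\cdot2\delta\sqrt{\frac lj}\le C\lambda\beta\delta\sqrt i ,
$$

since the sum has $O(\lambda)$ terms and $i\le j$. Rounding $i$ up to a power of two, we obtain

$$
h_{Z_i}(\pm r)\le\sigma_1\sqrt{i/j}\quad\text{for all real }i\in[1,j],\qquad\sigma_1=C\lambda^3\rho .
$$

For $\sqrt j/\sigma_1\le|\alpha|\le j/\sigma_1$, apply (4) with $i=\alpha^2\sigma_1^2/j$. This gives $\Lambda(\alpha r)\le\alpha^2\sigma_1^2/j$. For smaller $|\alpha|$, (F3) gives the same bound with a factor of 6. So (3) holds whenever $\sigma\ge3\sigma_1$. ∎

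## C The Complete Convergence Proof

### C.1 Proof of Lemma 2

Write $h=h_{\mathcal X}$ and define

$$
\Phi(\theta)=\sup\ \mathbb E\Big[h\Big(\theta+\sum_{t\le S}\epsilon_tg_t\Big)-\rho S\Big].
$$

The supremum is over predictable $g_t\in\mathcal G$ and bounded stopping times $S\ge0$. Taking $S=0$ gives $\Phi\ge h$. Prepending one step gives

$$
\Phi(\theta+g)+\Phi(\theta-g)\le2\Phi(\theta)+2\rho\qquad(g\in\mathcal G). \tag{7}
$$

Cut the stopped sum into consecutive blocks of $s$ terms. The vectors $g_t\mathbf 1\{t\le S\}$ are predictable and lie in $\mathcal G$. Conditionally on the past, each block that is started therefore has expected $h$-value at most $s\rho$. By subadditivity,

$$
\mathbb Eh\Big(\sum_{t\le S}\epsilon_tg_t\Big)\le s\rho\,\mathbb E\lceil S/s\rceil\le\rho\,\mathbb ES+s\rho .
$$

Hence $h\le\Phi\le h+s\rho$, and the conjugate $\Phi^*$ takes values in $[-s\rho,0]$ on $\mathcal X$. Set $V=(k/\rho)\Phi^*$. It is convex and takes values in $[-d,0]$.

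Test $\Phi^*(x)$ at $\theta+g$ and $\Phi^*(y)$ at $\theta-g$, apply (7), and take the supremum over $\theta$. This gives

$$
V(x)+V(y)\ge2V\Big(\frac{x+y}2\Big)+\frac k\rho\langle g,x-y\rangle-2k\qquad(x,y\in\mathcal X).
$$

Let $\varphi_\theta=e^{\langle\theta,\cdot\rangle-V}\mathbf 1_{\mathcal X}$ and $v=kg/\rho$. The last inequality says that

$$
\sqrt{\varphi_{\theta+v}(x)\,\varphi_{\theta-v}(y)}\le e^k\,\varphi_\theta\Big(\frac{x+y}2\Big).
$$

By Prékopa–Leindler, $A(\theta+v)+A(\theta-v)\le2A(\theta)+2k$. Equivalently, $\Lambda_\theta(v)+\Lambda_\theta(-v)\le2k$. Both terms are nonnegative, which proves the case $j=k$. Convexity and $\Lambda_\theta(0)=0$ give all smaller $j$. ∎

### C.2 Proof of Theorem 1

*Regret.* Let $x^*$ minimize $f$, and let $x^\circ$ be the centroid of $(1-\tau)x^*+\tau\mathcal X$. Then $f(x^\circ)\le f(x^*)+2\tau$.

Restrict the integral defining $A(\theta)$ to this smaller body, whose relative volume is $e^{-\lambda d}$. Jensen's inequality and $-d\le V\le0$ give

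$$
A(\theta)-A(0)\ge\langle\theta,x^\circ\rangle-d(\lambda+1). \tag{8}
$$

For any updates $\theta_{t+1}=\theta_t-\eta G_t$ with $\theta_1=0$, telescoping $A$ therefore yields

$$
\eta\sum_{t=1}^T\langle G_t,x_t-x^\circ\rangle\le d(\lambda+1)+\sum_{t=1}^T\Lambda_{\theta_t}(-\eta G_t). \tag{9}
$$

Let $\hat g_t=2^{\ell+1}\Delta_\ell$ be the estimate computed from exact probes, with $\hat g_t=0$ in a skipped step. It is bounded, and the covariances $\Sigma_\theta$ are bounded. By Lemma 1, for small enough $\nu$ we can couple the actual update so that $G_t=\hat g_t+e_t$ with $\mathbb E\|e_t\|_*\le\tau$, conditionally on the past. This remains true if gradients are simulated by Lemma 1(b).

Given $\theta_t$ and $g$, telescoping gives

$$
\mathbb E\hat g_t=\sum_{\ell=0}^J(\mathbb Eq_{\ell+1}-\mathbb Eq_\ell)=g .
$$

The query point is within $2\tau$ of $x_t$. So convexity gives $\mathbb E[f(x_t)-f(x^\circ)]\le\mathbb E\langle\hat g_t,x_t-x^\circ\rangle+4\tau$. Since $\Lambda_\theta$ is 2-Lipschitz, (9) implies

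$$
\text{error}\le\frac{d(\lambda+1)}{\eta T}+\frac1{\eta T}\sum_t\mathbb E\Lambda_{\theta_t}(-\eta\hat g_t)+10\tau. \tag{10}
$$

*The price of one step.* Write $r_\ell=g-q_\ell$, so that $\Delta_\ell=r_\ell-r_{\ell+1}$ and $r_{J+1}=0$. At level $\ell$, put $\alpha=\eta2^{\ell+2}$. Since $\eta\le1/(4\sigma)$, we have $\alpha\le2^\ell/\sigma$. If both decoders succeed, convexity and (3) give

$$
\Lambda_{\theta_t}(-\eta\hat g_t)\le\tfrac12\Lambda_{\theta_t}(-\alpha r_\ell)+\tfrac12\Lambda_{\theta_t}(\alpha r_{\ell+1})\le16\eta^2\sigma^22^\ell .
$$

A failure has probability at most $2\tau$, and then the price is at most $2\eta\|\hat g_t\|_*\le8\eta2^\ell$. Weighting by $2^{-\ell-1}$ and summing,

$$
\mathbb E\Lambda_{\theta_t}(-\eta\hat g_t)\le8(J+1)(\eta^2\sigma^2+\eta\tau).
$$

Insert this in (10). We have $J+1=O(\lambda)$ and $\tau\le(2dK)^{-1/2}\le\rho/\sqrt K$. The error is therefore $O(\lambda\sigma/\sqrt K)=O(\lambda^4\rho/\sqrt K)$.

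*Budgets.* The number of level-$\ell$ steps is binomial with mean $dK2^{-\ell-1}\ge1/2$. At level $J$ this mean is at most $sK$. Abort, and output any point of $\mathcal X$, if some count would exceed $12\lambda$ times its mean. By Chernoff's bound this has probability at most $(J+1)2^{-6\lambda}\le\tau$, so it adds at most $2\tau$ to the error.

The algorithm now uses $O(\lambda sK)$ gradients. The number of values is at most $\sum_{\ell<J}O(\lambda dK2^{-\ell})\cdot O(\lambda2^\ell)=O(\lambda^3dK)$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** A gradient query can serve as a value query. By Lemma 1(b), $d+1$ values can serve as a gradient query. Spend half of each budget on each purpose.

If $K\ge C\lambda^3$ for a large constant $C$, this provides $\Omega(M)$ gradients and $\Omega(dK)$ values. Note that $K\le M\le dK$. Apply Theorem 1 with $s=\lfloor M/K\rfloor$, and with $\lfloor K/(C\lambda^3)\rfloor$ in place of $K$. By (2), the error is $\tilde O((M/K)^{-1/p}K^{-1/2})$.

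If $K<C\lambda^3$, it suffices to reach $\tilde O(M^{-1/p})$, which is trivial for bounded $M$. Otherwise take $s=\min\{d,\lfloor cM\rfloor\}=\tilde\Omega(M)$. Run $T=s$ steps with $\hat g_t=g$ and $\eta=k/\rho$. Lemma 2 and (10) give error $O(\lambda\rho(s))$.

**Lower bound.** For this part only, set

$$
k=\lceil dK/M\rceil\le d,\qquad d'=k\lfloor d/k\rfloor\ge d/2,\qquad m=\lceil C_0\lambda^2K\rceil,\qquad T=d'm/k,
$$

where $C_0$ is a large constant. Split $d'$ coordinates into blocks of size $k$. On each block, draw $m$ independent standard Gaussian vectors supported on that block. Call all these vectors $\gamma_1,\dots,\gamma_T$.

Before normalization, the two instances are

$$
\text{stochastic: }F(x,\xi)=\langle\gamma_\xi,x\rangle,\ \ \xi\text{ uniform on }[T];\qquad\quad\text{exact: }f(x)=\max_i\langle\gamma_i,x\rangle .
$$

In both cases $f(x)\ge\frac1T\langle\sum_i\gamma_i,x\rangle$.

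Fix the algorithm's seed and its sample draws. Strengthen the oracles so that each query also reveals its *label* $i$, which is $\xi$ or the least maximizing index. A value query returns $\langle\gamma_i,x\rangle$, and a gradient query returns $\gamma_i$. Pad the run to exactly $N=N_0+N_1$ queries. Let $H$ be the transcript, and put $\mu_i=\mathbb E[\gamma_i\mid H]$.

**Lemma 5.** $\ \mathbb E\big|\sum_i\mu_i\big|^2\le2(N_0+kN_1)+6N\log T.$

*Proof.* For each label sequence $\omega\in[T]^N$, consider the *forced run*, which answers the $t$-th query using $\gamma_{\omega_t}$. Define the algorithm arbitrarily, within its budgets, on inconsistent answers. Let $H_\omega$ be the forced transcript.

The forced run makes at most $D=N_0+kN_1$ adaptive linear measurements, each involving a single $\gamma_i$. Let $\Pi_i$ project onto the span of the directions measured on $\gamma_i$, within its block. Given $H_\omega$, the $\gamma_i$ are independent. Each equals the known vector $\Pi_i\gamma_i$ plus a standard Gaussian on the remaining directions of its block.

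By Gram–Schmidt, $Q_\omega=\sum_i|\Pi_i\gamma_i|^2$ is a sum of at most $D$ squares of successive conditionally standard normal variables. Hence $\mathbb Ee^{Q_\omega/4}\le2^{D/2}$.

Let $\Omega_\omega$ be the event that the true labels are $\omega$. On this event $H=H_\omega$. Given $H_\omega$, the event imposes a separate condition on each $\gamma_i$. In the exact case these are inequalities against the recorded values. In the stochastic case the event is determined by $H_\omega$. So its conditional probability factors as $p_\omega=\prod_ip_{\omega,i}$, and the $\gamma_i$ are independent given $H$.

By (F5), conditioning a standard Gaussian on an event of probability $p_{\omega,i}$ moves its mean by at most $\sqrt{2\log(1/p_{\omega,i})}$. Therefore, on $\Omega_\omega$,

$$
\sum_i|\mu_i|^2\le Q_\omega+2\log(1/p_\omega).
$$

Let $\omega^*$ be the true label sequence. Summing over $\omega$ gives

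$$
\mathbb Ee^{Q_{\omega^*}/4}\le T^N2^{D/2},\qquad \mathbb E[1/p_{\omega^*}]\le T^N .
$$

By Jensen's inequality, $\mathbb E\sum_i|\mu_i|^2\le2D+6N\log T$. Finally, conditional independence gives $\mathbb E\langle\mu_i,\mu_{i'}\rangle=\mathbb E\langle\gamma_i,\gamma_{i'}\rangle=0$ for $i\ne i'$. ∎

Put $\Upsilon=k\,d'^{-1/p}/\sqrt m$.

*The algorithm's value.* We have $N\le dK$ and $kN_1\le2dK$, so the bound in Lemma 5 is at most $6dK(1+\log T)$. The output $\hat x$ is a function of $H$. Its restriction to the $d'$ used coordinates has Euclidean norm at most $d'^{1/2-1/p}$. Hence

$$
\mathbb Ef(\hat x)\ge-\frac{d'^{1/2-1/p}}T\sqrt{6dK(1+\log T)}\ge-C\sqrt{\frac{\log C_0}{C_0}}\cdot\frac\Upsilon{\sqrt\lambda}. \tag{11}
$$

*The optimal value.* In the stochastic case, the point $x=-d'^{-1/p}\operatorname{sign}(\sum_i\gamma_i)$ shows that $\mathbb E\min f\le-\sqrt{2/\pi}\,\Upsilon$.

In the exact case, the hypothesis $M\le cd/\lambda^2$ ensures $k\ge16m$, provided $c$ is small enough in terms of $C_0$. Let $G$ be the $m\times k$ Gaussian matrix of one block. Its least singular value is at least $\sqrt k/2$, except with probability $e^{-k/32}$. On this block take $x=-G^\top(GG^\top)^{-1}\mathbf 1$. This vector has a uniformly distributed direction, and on that event its length is at most $2\sqrt{m/k}$.

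Do this in every block. With probability at least $1/2$, the resulting vector satisfies $\|x\|_\infty\le C\sqrt{m\lambda}/k$, and so $\|x\|_p\le C\sqrt\lambda/\Upsilon$. It has $\langle\gamma_i,x\rangle=-1$ for all $i$. Normalizing it, and using $\min f\le0$ otherwise, gives $\mathbb E\min f\le-c\Upsilon/\sqrt\lambda$.

For $C_0$ large, (11) now shows that the expected error is at least $c\Upsilon/\sqrt\lambda$ in both cases.

*Normalization.* With $q$ conjugate to $p$, we have $\|\gamma_i\|_q\le k^{1/2-1/p}|\gamma_i|$. For large $C_1$, all these norms are at most $B=C_1\sqrt\lambda\,k^{1-1/p}$, except on an event of probability at most $Te^{-cC_1^2\lambda}$.

The error never exceeds $2\max_i\|\gamma_i\|_q$. The quantities $T$, $k$ and $1/\Upsilon$ are all at most $e^{O(\lambda)}$. By Cauchy–Schwarz, for $C_1$ large the exceptional event accounts for at most half of the bound $c\Upsilon/\sqrt\lambda$.

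Run the algorithm on the instances divided by $B$. Some instance in the class then has error at least

$$
\frac{c\Upsilon}{\sqrt\lambda\,B}\ge\frac{c\,(k/d)^{1/p}}{\lambda\sqrt m}\ge\frac c{\lambda^2}\,M^{-1/p}K^{-(1/2-1/p)} .\qquad∎
$$

### C.4 Proof of Theorem 3

Take $s=\lceil dn_1/n_0\rceil$ and $\lambda=2\log(4dnt)$. Define $k,J,\tau,\sigma$ as in Section 3. Then $n_0/(4n_1)\le2^J\le k\le n_0/n_1$.

*The protocol.* It runs in phases. At the start of phase $r$, all agents hold the same $\theta_r$, with $\theta_1=0$. Write $x_r=x(\theta_r)$.

1. Each zeroth-order agent computes $2^{J-\ell}$ independent copies of $\Delta_\ell$ for each $\ell<J$. Each first-order agent computes $2^J$ copies of $\Delta_J$. Let $\hat g_r$ be the sum over levels of the average of all copies at that level.
2. Each agent forms $n$ times its own contribution to $\hat g_r$. Interacting pairs then average these vectors.
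3. Interacting pairs keep the lexicographically smaller vector. Once all agents hold the same vector $G_r$, they set $\theta_{r+1}=\theta_r-\eta G_r$.

Part 1 needs $O(\lambda^2k)$ queries per agent. By Chernoff's bound, all agents finish within parallel time $O(\lambda^2k)$, except with probability $\tau$.

In part 2, each interaction multiplies the expected sum of squared deviations from the mean by at most $1-1/(2n)$, in any Euclidean norm. This is Lemma 2 of Ansaripour et al. with zero learning rate. By John's theorem, some Euclidean norm is within a factor $\sqrt d$ of $\|\cdot\|_*$. The initial vectors have norm $O(n\lambda)$. So after parallel time $O(\lambda)$, the largest $\|\cdot\|_*$-distance to $\hat g_r$ has expectation at most $\tau$.

Part 3 is an epidemic. It finishes in parallel time $O(\lambda)$, except with probability $\tau$ (Angluin, Aspnes and Eisenstat 2008).

Using the step counter, we can therefore schedule $R=\lfloor t/(C\lambda^2k)\rfloor$ phases. If $R=0$ the theorem is trivial. We analyze the ideal run in which parts 1 and 3 always finish. The real run differs from it with probability at most $2R\tau$, which adds $O(1/t)$ to the error.

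*Noise.* Write $|v|_r^2=v^\top\Sigma_{\theta_r}v$. Letting $\alpha\to0$ in (3) shows that $|\Delta_\ell|_r\le C\sigma2^{-\ell/2}$ whenever its decoders succeed. Replace the failed copies by zero, and let $\zeta_r$ be the resulting estimate minus its conditional mean. The copies are conditionally independent, so

$$
|\zeta_r|_r\le C\sigma,\qquad\mathbb E|\zeta_r|_r^2\le C\sigma^2\Big(\frac J{n_02^J}+\frac1{n_14^J}\Big)\le\frac{C\lambda\sigma^2}{n_0k}=:v^2 .
$$

Both groups average to $\mathcal D$, so the corrections telescope in expectation. Hence

$$
G_r=\nabla f(x_r)+\zeta_r+e_r,\qquad\mathbb E\|e_r\|_*\le C(\lambda+L)\tau .
$$

The term $e_r$ collects the failed copies, the finite differences, the averaging error and the perturbation of the query points.

*Descent.* Let $D_r=\Lambda_{\theta_r}^*(x_{r+1}-x_r)$. Then

$$
A(\theta_{r+1})-A(\theta_r)=-\eta\langle G_r,x_{r+1}\rangle-D_r .
$$

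Summing and using (8),

$$
\eta\sum_r\langle G_r,x_{r+1}-x^\circ\rangle\le d(\lambda+1)-\sum_rD_r .
$$

Hoeffding's lemma gives $\Lambda_\theta(w)\le\|w\|_*^2/2$, so $D_r\ge\|x_{r+1}-x_r\|^2/2$. By smoothness and convexity,

$$
f(x_{r+1})-f(x^\circ)\le\langle\nabla f(x_r),x_{r+1}-x^\circ\rangle+LD_r .
$$

Take $\eta\le c/(\sigma+L)$, so that $\eta LD_r\le D_r/2$. By the Fenchel–Young inequality and (F4),

$$
-\eta\langle\zeta_r,x_{r+1}-x_r\rangle-\tfrac12D_r\le\tfrac12\Lambda_{\theta_r}(-2\eta\zeta_r)\le C\eta^2|\zeta_r|_r^2 .
$$

Also $\mathbb E\langle\zeta_r,x_r-x^\circ\rangle=0$. Each agent outputs the average of $x_2,\dots,x_{R+1}$. Combining the last three displays, its error is at most

$$
\frac{d(\lambda+1)}{\eta R}+C\eta v^2+C(\lambda+L)\tau .
$$

Choose $\eta=\min\{c/(\sigma+L),\ \sqrt{d\lambda/(Rv^2)}\}$. The error becomes

$$
O\Big(\lambda^5\rho(s)\sqrt{\frac d{n_0t}}+\frac{\lambda^6(1+L)\,dk}t\Big),
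$$

and $k\le n_0/n_1$ completes the proof. ∎
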